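# The order of *k*NN local linear estimation of the conditional distribution function: Curved functional data case

Claude

*Autonomous unpublished manuscript*

*L'ordre de l'estimation locale linéaire par les k plus proches voisins : données fonctionnelles portées par une variété*

**ABSTRACT**

Consider pairs $(X_i,Y_i)$, where $Y_i$ is real and $X_i$ is an exactly observed curve lying on an unknown smooth $d$-dimensional manifold of a Hilbert space. We study the *k*NN local linear estimate of the conditional distribution function, with a ridge penalty or, on analytic manifolds, with finitely many unpenalized coefficients. Its order need not be two. It is governed by the least $r$ for which the derivatives of orders $1,\dots,r$ of the manifold, projected on the space of slopes, are linearly dependent.

(i) For a positive Lipschitz design density, under polynomial strong mixing and a joint small-ball condition, the bias at radius $h$ and smoothness $\beta$ is $O(h^{\min(\beta,2\lceil r/2\rceil)})$. For independent data and $r=\infty$, a linear fit therefore attains the minimax rate for every $\beta$.

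(ii) For independent data, smooth design densities and Epanechnikov-type kernels, we prove a converse. At almost every point of an analytic manifold, the order lies between $2\lceil r/2\rceil$ and $2r$.

(iii) We extend the upper bound to forecasting at most times, with martingale noise and no stationarity. We also show that $r=\infty$ for curves cut from a generic observation of a smooth flow on a compact set without equilibria.

**RÉSUMÉ**

Pour des courbes portées par une variété lisse, l'ordre de l'estimateur local linéaire dépend de la première relation linéaire entre les dérivées de la variété. Pour des données indépendantes, une variété analytique, une densité lisse et un noyau de type Epanechnikov, cet ordre est presque partout infini si et seulement si la paramétrisation ne vérifie aucune équation aux dérivées partielles linéaire sans terme d'ordre zéro.

## 1. Introduction

Local methods are the basic tools of nonparametric Functional Data Analysis (FDA); see [13]. The local linear estimate (LLE) was introduced in FDA to lower the bias of the kernel estimate [3,5,12]. Almanjahie, Chikr Elmezouar, Laksaci and Rachdi [2] combined it with the *k*NN method to estimate the conditional distribution function (CDF) of a strongly mixing sequence. They announced a bias $O(J^{-1})+O(h^2)$, where $h$ is the radius of the neighborhood and $J$ is the number of basis coefficients. They concluded that the functional LLE has the same advantage as the multivariate one, and suggested it for forecasting a continuous-time process cut into curves.

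For infinite-dimensional Gaussian designs, pointwise rates over Hölder classes are slower than every power of $n$ [18]. Polynomial rates are available when the curves depend on finitely many latent parameters, that is, when they lie on a manifold of some dimension $d$. There the established rate of the LLE is $n^{-2/(4+d)}$, whether the fit is made in the ambient space [6] or on an estimated tangent space [7,17]. Further smoothness is usually exploited by raising the degree of the fit, as in [15].

In this paper we ask what the order of the LLE really is. On a curved manifold, linear functionals of the curve are nonlinear functions of the latent parameters, and a function space has room for arbitrarily many of them. We obtain three results.

- Under the dependence conditions of [2], for a manifold design with positive Lipschitz density, the exponent $2$ can be replaced by a geometric index $r$, rounded up to an even number (Theorem 1). This index may be infinite, as it is for the shifts of a smooth template.
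- For independent data, smooth densities and Epanechnikov-type kernels, a linear differential equation of order $s$ satisfied by the parametrization caps the order at $2s$, for every basis and every $k=o(n)$ (Theorem 2). On analytic manifolds, such equations are almost everywhere the only obstruction. The two bounds coincide under a nondegeneracy condition (Corollary 1).
- A version of the upper bound holds, at all but a vanishing fraction of times, for arbitrary latent sequences in a compact set with martingale noise (Theorem 3). For noiseless, generically observed flows without equilibria, the forecast error can then be made smaller than any power of $n$ (Theorem 4). The heuristic of Farmer and Sidorowich [11] for local linear forecasts gives $n^{-2/D}$ on an attractor of dimension $D$.

These results concern exactly observed curves and designs of finite intrinsic dimension. The ridge penalty must be at least a negative power of $n$, except in the analytic case with finitely many coefficients, where it may vanish.

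The algebra behind Theorem 1 has precedents. Spaces of smooth functions on a shrinking domain behave like polynomial spaces, as in the least spaces of de Boor and Ron [8] and the flat limits of kernel methods [9]. Barthelmé et al. [4] showed that, for a fixed data set, Gaussian process regression tends to polynomial or spline regression in the flat limit. Wu and Wu [23] found that the weights of locally linear embedding depend on curvature and regularization, and can produce a fourth-order operator. Consistency and rates for nearest-neighbor Gaussian process regression are studied in [1]. To our knowledge, the rates of every order for the LLE and their converse are new.

Section 2 defines the model and the estimate. Section 3 studies its order, and Section 4 treats forecasting.

## 2. The model and its estimation

Let $(X_i,Y_i)_{i\ge1}$ be identically distributed in $\mathcal F\times\mathbb R$, where $\mathcal F$ is a separable real Hilbert space. Fix $(y,x)$ and write $F(y,x)=\mathbb P(Y\le y\mid X=x)$. The letters $c,C$ denote positive constants that do not depend on $n$.

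Let $E$ be a closed subspace of $\mathcal F$, with orthogonal projection $P_E$. Let $\mathcal L$ be the space of affine functions $\ell(z)=\ell(x)+\langle b_\ell,z-x\rangle$ with $b_\ell\in E$. For $\lambda\ge0$, we minimize over $\mathcal L$

$$\sum_{i=1}^nK_i\big(\mathbb 1_{\{Y_i\le y\}}-\ell(X_i)\big)^2+\lambda\|b_\ell\|^2,\qquad K_i=K\Big(\frac{\|X_i-x\|}{h_k}\Big).\tag{1}$$

Here $h_k$ is the distance from $x$ to its $k$th nearest neighbor. The estimate $\widehat F(y,x)$ is the value at $x$ of the minimizer, or $0$ if this value is not unique. The choice $\lambda=0$, $E=\operatorname{span}(v_1,\dots,v_J)$ gives the estimate of [2]. The choice $\lambda=1$, $E=\mathcal F$ needs no basis and leaves only $k$ to be tuned.

The kernel is nonnegative, nonincreasing and Lipschitz on $[0,1]$, vanishes on $(1,\infty)$, and has $K(0)=1$. We call it of Epanechnikov type if

$$K(u)=(1-u^2)^\kappa\ \text{ on }[0,1],\quad\text{for an integer }\kappa\ge1.\tag{2}$$

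**The design.** Let $U$ be a ball centered at $0\in\mathbb R^d$, and let $\psi:U\to\mathcal F$ be a $C^\infty$ map with $\psi(0)=x$ and $\|\psi(t)-x\|\ge c|t|$. We assume that

$$\text{near }x,\text{ the law of }X\text{ is the image under }\psi\text{ of }p(t)\,dt,\text{ with }p\text{ positive and Lipschitz.}\tag{3}$$

The estimate uses none of $d,\psi,p$. The function $\|\psi(t)-x\|^2$ has a nondegenerate minimum at $0$. By the Morse lemma we may shrink $U$ and change coordinates so that $\psi$ is injective and

$$\|\psi(t)-x\|=|t|.$$

We use these coordinates in Section 3, and write $X_i=\psi(T_i)$ for observations near $x$. Put $\Psi=P_E(\psi-x)$.

**Definition.** The index $r=r(x,E)$ is the least integer such that the vectors $\partial^\gamma\Psi(0)$, $1\le|\gamma|\le r$, are linearly dependent. If there is none, $r=\infty$. We set $r^+=2\lceil r/2\rceil$.

Equivalently, $m<r$ if and only if every polynomial of degree at most $m$ is the Taylor polynomial of order $m$ of $\ell\circ\psi$ for some $\ell\in\mathcal L$. Thus $r$ does not depend on the coordinates. Maps with $r>m$ are called free of order $m$ in [14]. A flat design has $r\le2$.

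**The penalty.** We assume that $\lambda=\lambda_n$ satisfies one of the following:

$$\text{(a) }\lambda\ge n^{-A}\text{ for some }A;\qquad\text{(b) }\lambda=0,\ \dim E<\infty,\text{ and }\psi\text{ is real analytic in some chart.}\tag{4}$$

## 3. Asymptotic properties of the estimate $\widehat F(y,x)$

Let $\alpha(n)$ be the strong mixing coefficients, and let $\phi_x(h)=\mathbb P(\|X-x\|\le h)$. We assume that, for some $a>4$ and $\eta>0$,

$$\sum_n n^a\alpha(n)<\infty,\tag{5}$$

$$\sup_{i\ne j}\mathbb P\big(\|X_i-x\|\le h,\ \|X_j-x\|\le h\big)\le C\phi_x(h)^{a/(a-1)}\quad\text{for small }h,\tag{6}$$

$$n^{4/(a+1)+\eta}\le k\le n^{1-\eta}.\tag{7}$$

We also assume that, for some $\beta>0$ and some polynomial $P$ of degree less than $\beta$,

$$|F(y,\psi(t))-P(t)|\le C|t|^\beta,\qquad t\in U.\tag{8}$$

**Remark 3.1.** Conditions (5), (6) and the lower bound in (7) are those of [2]. For independent data, (5) and (6) hold for every $a>4$. We write $W_n=O_{a.co.}(u_n)$ if $\sum_n\mathbb P(|W_n|>Cu_n)<\infty$ for some $C$.

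**Theorem 1.** *Under (3)–(8),*

$$|\widehat F(y,x)-F(y,x)|=O\Big(\big(k/n\big)^{\min(\beta,r^+)/d}\Big)+O_{a.co.}\Big(\sqrt{\frac{\ln n+\lambda}{k}}\Big).$$

*If $K(1)=0$, the last term may be replaced by $O_{\mathbb P}\big(\sqrt{(1+\lambda)/k}\big)$.*

**Remark 3.2.** Suppose that $\beta\le r^+$, $2\beta/(2\beta+d)>4/(a+1)$, $\lambda\le1$ and $K(1)=0$. Then $k\asymp n^{2\beta/(2\beta+d)}$ gives the error $O_{\mathbb P}(n^{-\beta/(2\beta+d)})$. This is the minimax rate even if the latent variables are observed [21].

For the converse, suppose that near $0$

$$L\Psi=0,\qquad L=\sum_{1\le|\gamma|\le s}c_\gamma(t)\,\partial^\gamma,\qquad c_\gamma\in C^\infty,\qquad\sigma(u):=\sum_{|\gamma|=s}c_\gamma(0)u^\gamma\not\equiv0.\tag{9}$$

We call $\sigma$ the symbol of the relation, and write $\Delta$ for the Laplacian.

**Theorem 2.** *Let the data be independent. Assume (2)–(4) and (9), with $p\in C^\infty$. Let $j$ be the largest integer such that $\Delta^j\sigma\not\equiv0$, and put $q=2s-2j$. There are $c>0$ and $s+1$ fixed models $\mathbb P_0,\dots,\mathbb P_s$, with this design and with $F(y,\psi(\cdot))$ of class $C^\infty$, such that for every sequence $k=o(n)$,*

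$$\liminf_{n\to\infty}\ \max_{0\le l\le s}\ \mathbb P_l\Big(|\widehat F(y,x)-F(y,x)|\ge c\,n^{-q/(2q+d)}\Big)\ge c.$$

For independent data and a kernel (2), define the *order* of the LLE at $x$ as follows. It is the supremum of the $\beta$ for which some $k=o(n)$ and some $\lambda$ satisfying (4) give the error $O_{\mathbb P}(n^{-\beta/(2\beta+d)})$ in every model with $F(y,\psi(\cdot))\in C^\infty$.

**Corollary 1.** *Let the data be independent, and assume (2). Let $X=\psi(T)$, where $\psi$ is a real analytic embedding of a connected open subset of $\mathbb R^d$, on which $T$ has a positive $C^\infty$ density. Then $r(x,E)$ has the same value $r$ at almost every $x$, and at almost every $x$:*

1. *The order lies between $r^+$ and $2r$.*
2. *The order is infinite if and only if $P_E\psi$ satisfies no equation of the form (9) on any open set.*
3. *The order equals $r^+$ if some relation of order $r$ at $x$ has $\Delta^{\lfloor r/2\rfloor}\sigma\not\equiv0$. For finite $r$, this always holds when $d=1$.*

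**Remark 3.3.** We give three examples. In the first two, the data are independent, $p$ is smooth and (2) holds.

*Finitely many coefficients.* Let $\dim E=J=\binom{d+m}{d}-1$, and suppose that $r$ takes its largest possible value $m+1$. The derivatives of orders $1,\dots,m$ then form a basis of $E$ near $0$, so (9) holds with $\sigma=u_1^{m+1}$. The order is exactly $2\lceil(m+1)/2\rceil$, that of a local polynomial of degree $m$. On such a surface, $5$ coefficients give order $4$ and $14$ give order $6$. If $d=1$ and the functions $1,\langle\psi,v_1\rangle,\dots,\langle\psi,v_J\rangle$ are analytic and linearly independent, their Wronskian is nonzero almost everywhere, and $m=J$.

*Random amplitudes.* If $\psi$ is affine in one latent parameter, its second derivative in that parameter vanishes. The symbol is the square of a linear form, so $\Delta\sigma\ne0$. The order is exactly $2$ for every $E$.

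*Random shifts.* Let $X=g(\cdot-T)$ in $E=\mathcal F=L^2(\mathbb R^d)$, where $g\ne0$ has all its derivatives in $L^2$. By the Fourier transform, a relation between the derivatives would give a nonzero polynomial vanishing on a set of positive measure. Hence $r=\infty$. With $K=\mathbb 1_{[0,1]}$, the estimate is ordinary kriging from $k$ neighbors, with covariance $\langle\psi(t),\psi(t')\rangle$ and nugget $\lambda$. So Theorem 1 applies, for every $\beta$, to nearest-neighbor kriging of $\mathbb 1_{\{Y\le y\}}$ with a squared exponential covariance and fixed hyperparameters.

**Proof of Theorem 1.** Let $V_d$ be the volume of the unit ball. Put

$$h=\Big(\frac{k}{n\,p(0)V_d}\Big)^{1/d},\qquad\delta=\sqrt{\frac{\ln n}{k}},\qquad u_i=\frac{T_i}{h}.$$

*Step 1: concentration.* Let $g=g_n$ be deterministic measurable functions of $(X,Y)$, uniformly bounded on $\{\|X-x\|\le2h\}$. We claim that, outside an event of probability $O(n^{-1-c})$,

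$$\sup_{0<v\le2h}\ \frac1k\Big|\sum_{i=1}^n g(X_i,Y_i)K\Big(\frac{\|X_i-x\|}{v}\Big)-n\,\mathbb E\Big[g(X,Y)K\Big(\frac{\|X-x\|}{v}\Big)\Big]\Big|\le C\delta.\tag{10}$$

The kernel is a mixture of indicators of intervals $[0,v]$, $v\le1$. It therefore suffices to treat $K=\mathbb 1_{[0,1]}$ and $0\le g\le1$. Write $\phi=\phi_x(2h)\le Ck/n$. By monotonicity in $v$, we need only consider $\lceil\sqrt k\rceil$ radii dividing $\phi$ into equal parts, at a cost $O(k^{-1/2})$.

Since $\alpha$ is nonincreasing, (5) gives $\alpha(l)\le Cl^{-a-1}$. Fix a radius, and let $W_i$ be the centered summands. By (6),

$$\sum_{i,i'\le n}|\operatorname{Cov}(W_i,W_{i'})|\le Cn\Big(\phi+\sum_{l\ge1}\min\big(\phi^{a/(a-1)},l^{-a-1}\big)\Big)\le C_0k.\tag{11}$$

For bounded variables with these mixing coefficients, the Fuk–Nagaev inequality [19, Theorem 6.2] states that, for $z>0$ and $m\ge1$,

$$\mathbb P\Big(\Big|\sum_iW_i\Big|\ge4z\Big)\le4\Big(1+\frac{z^2}{mC_0k}\Big)^{-m/2}+\frac{Cn}{m}\Big(\frac mz\Big)^{a+2}.$$

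Take $m=\ln n$ and $z=C_1\sqrt{k\ln n}$ with $C_1$ large. Summing over the radii gives $O\big(n^{-2}+n(\ln n)^{a/2}k^{-(a+1)/2}\big)$. By (7), this proves (10).

We have $n\phi_x(v)/k=(v/h)^d(1+O(h))$ for $v\le2h$. Hence (10), with $g=1$ and the indicator kernel, gives $h_k/h=1+O(h+\delta)$. For uniformly bounded $g$, it follows that

$$\frac1k\sum_iK_i\,g(u_i)=\frac1{V_d}\int K(|u|)g(u)\,du+O(h+\delta).\tag{12}$$

Below, we use (10) and (12) for a bounded number of functions.

*Step 2: graded coordinates.* Let $O_0=\{0\}$ and $O_l=\operatorname{span}\{\partial^\gamma\Psi(0):1\le|\gamma|\le l\}$. Let $\Pi_l$ be the projection on $O_l\ominus O_{l-1}$.

In case (4a), use (7) to fix $S$ such that $\sqrt{k/\lambda}\,h^{S+1}=O(1/n)$, and let $\Pi_*$ be the projection on $E\ominus O_S$. In case (4b), the spaces $O_l$ stabilize at some $O_S$, and analyticity gives $\Psi(t)\in O_S$ near $0$. We may then replace $E$ by $O_S$ and omit the last block in what follows. Define

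$$\theta_\ell=\big(\ell(x),\ h\Pi_1b_\ell,\ \dots,\ h^S\Pi_Sb_\ell,\ \sqrt{\lambda/k}\,\Pi_*b_\ell\big),$$

$$\Phi(u)=\big(1,\ h^{-1}\Pi_1\Psi(hu),\ \dots,\ h^{-S}\Pi_S\Psi(hu),\ \sqrt{k/\lambda}\,\Pi_*\Psi(hu)\big),$$

$$\Lambda=\operatorname{diag}\big(0,\ \lambda/(kh^2),\ \dots,\ \lambda/(kh^{2S}),\ 1\big).$$

Then $\ell(\psi(hu))=\langle\theta_\ell,\Phi(u)\rangle$ and $\lambda\|b_\ell\|^2/k=\langle\theta_\ell,\Lambda\theta_\ell\rangle$.

The projection $\Pi_l$ annihilates the derivatives of order less than $l$. By Taylor's formula, uniformly on $|u|\le2$, the last block of $\Phi$ is $O(1/n)$ and

$$\Phi(u)=\Phi_0(u)+O(h).\tag{13}$$

Here $\Phi_0$ has first block $1$, last block $0$, and block $\sum_{|\gamma|=l}\Pi_l\partial^\gamma\Psi(0)u^\gamma/\gamma!$ in degree $l$.

The operator $M=V_d^{-1}\int K(|u|)\,\Phi_0\otimes\Phi_0\,du$ is positive definite on $\mathbb R\oplus O_S$. Indeed, if the polynomial $\langle\theta,\Phi_0\rangle$ vanishes on a ball, each of its homogeneous parts vanishes. The block of $\theta$ in degree $l$ is then orthogonal to the vectors $\Pi_l\partial^\gamma\Psi(0)$, $|\gamma|=l$, which span $O_l\ominus O_{l-1}$.

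Thus $G_0=M+\Lambda\ge cI$. By (12) and (13), in operator norm,

$$G:=\frac1k\sum_iK_i\,\Phi(u_i)\otimes\Phi(u_i)+\Lambda=G_0+O(h+\delta),\qquad G^{-1}=G_0^{-1}+O(h+\delta).$$

Only finitely many entries require (12), since the last block of $\Phi$ is deterministically small. With $e=(1,0,\dots,0)$, the normal equations give

$$\widehat F(y,x)=\Big\langle G^{-1}e,\ \frac1k\sum_iK_i\Phi(u_i)\mathbb 1_{\{Y_i\le y\}}\Big\rangle.\tag{14}$$

*Step 3: the error.* Let $\beta'=\min(\beta,r^+)$. By the definition of $r$, some $\ell^*\in\mathcal L$ is such that $\ell^*\circ\psi$ and $P$ have the same Taylor coefficients in all degrees less than $\min(\beta,r)$. Hence $\ell^*(x)=F(y,x)$ and

$$F(y,\psi(t))=\ell^*(\psi(t))+H(t)+O(|t|^{\beta'}).$$

Here $H=0$ if $\beta'\le r$. Otherwise $r$ is odd, and $H$ is a homogeneous polynomial of degree $r$. Put $\xi_i=\mathbb 1_{\{Y_i\le y\}}-F(y,X_i)$. By (14), the error equals

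$$\Big\langle G^{-1}e,\ \frac1k\sum_iK_i\Phi(u_i)\big(\xi_i+H(hu_i)+O(h^{\beta'})\big)\Big\rangle-\langle G^{-1}e,\Lambda\theta_{\ell^*}\rangle.$$

The remainders contribute $O(h^{\beta'})$. The $\xi_i$ contribute $O(\delta)$, by (10). Since $0\le\Lambda\le G$, the last term has absolute value at most

$$\langle e,G^{-1}e\rangle^{1/2}\langle\theta_{\ell^*},\Lambda\theta_{\ell^*}\rangle^{1/2}\le C\sqrt{\lambda/k}.$$

It remains to treat $H$. By the symmetry $u\mapsto-u$, the operator $G_0$ does not couple even and odd degrees. So $G_0^{-1}e$ lies in the even blocks, whereas $\int K(|u|)\Phi_0(u)H(u)\,du$ lies in the odd blocks. By (12), $H$ contributes $O(h^r(h+\delta))=O(h^{\beta'})+o(k^{-1/2})$. This proves the first assertion.

If $K(1)=0$, then $K(z/h_k)=-h_k^{-1}\int_0^{h_k}\mathbb 1_{\{z\le v\}}K'(v/h_k)\,dv$. The contribution of the $\xi_i$ is therefore at most

$$\frac Ch\int_0^{2h}\Big\|\frac1k\sum_i\xi_i\Phi(u_i)\mathbb 1_{\{\|X_i-x\|\le v\}}\Big\|\,dv.$$

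By (11), this quantity has expectation $O(k^{-1/2})$. The second assertion follows. □

**Remark 3.4.** The number of neighbors selects the degree. Let $r=\infty$, $\lambda=1$ and $k\asymp n^{2\beta/(2\beta+d)}$, with $\beta$ not an integer. The entry of $\Lambda$ in degree $l$ tends to $0$ for $l<\beta$ and to $\infty$ for $l>\beta$. So the weights in (14) have the same limiting shape as those of a local polynomial of degree $\lfloor\beta\rfloor$ in the unobserved $T_i$.

**Proof of Theorem 2.** We construct smooth functions that are orthogonal to every affine function on a ball, but are not small at its center.

*Step 1: the test functions.* Let $\tau=\Delta^j\sigma$, a homogeneous polynomial of degree $s-2j$. Let $L^*w=\sum(-1)^{|\gamma|}\partial^\gamma(c_\gamma w)$. For small $h>0$, put

$$g_h(t)=\frac{L^*\big[(h^2-|t|^2)^{s+\kappa}\,\tau(t)\big]}{p(t)\,(h^2-|t|^2)^\kappa}.$$

At most $s$ derivatives are taken, so the numerator is divisible by $(h^2-|t|^2)^\kappa$. Therefore

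$$g_h=\sum_{l=0}^sh^{2l}f_l,\tag{15}$$

where the $f_l$ are $C^\infty$ near $0$ and do not depend on $h$.

For $\ell\in\mathcal L$ we have $L(\ell\circ\psi)=\langle b_\ell,L\Psi\rangle=0$. Integration by parts produces no boundary terms, and gives

$$\int_{|t|\le h}K(|t|/h)\,g_h(t)\,\ell(\psi(t))\,p(t)\,dt=0\qquad\text{for all }\ell\in\mathcal L.\tag{16}$$

Put $\bar g(u)=h^{-q}g_h(hu)$. Counting powers of $h$ shows that, uniformly on $|u|\le1$,

$$\bar g(u)=\frac{(-1)^s}{p(0)}\,\frac{\sigma(\partial)\big[(1-|u|^2)^{s+\kappa}\tau(u)\big]}{(1-|u|^2)^\kappa}+O(h).$$

The main term is a polynomial. Its value at $0$ is

$$\pm\frac1{p(0)}\binom{s+\kappa}{j}\,\sigma(\partial)\big(|u|^{2j}\tau\big).$$

The form $[P,Q]=(P(\partial)Q)(0)$ is an inner product on real polynomials, and $[\sigma,|u|^{2j}\tau]=[\Delta^j\sigma,\tau]=[\tau,\tau]>0$. Hence, for small $h$,

$$\sup_{|u|\le1}|\bar g(u)|\le C,\qquad|\bar g(0)|\ge c.\tag{17}$$

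*Step 2: reduction to a bias bound.* Under $\mathbb P_l$, let $F(y,\psi(t))=\frac12+\varepsilon_0f_l(t)$ near $0$, with $\varepsilon_0>0$ small and $F(y,\cdot)\in[\frac14,\frac34]$ everywhere.

Uniqueness of the fitted value depends only on the design. If it fails, the error is at least $\frac14$. Otherwise $\widehat F(y,x)=\sum w_i\mathbb 1_{\{Y_i\le y\}}$, where $w_i=K_i\ell_0(X_i)$ and $\ell_0\in\mathcal L$ satisfies

$$\sum_iK_i\ell_0(X_i)\ell(X_i)+\lambda\langle b_{\ell_0},b_\ell\rangle=\ell(x)\qquad\text{for all }\ell\in\mathcal L.\tag{18}$$

Taking $\ell=1$ gives $\sum w_i=1$, and hence $\sum w_i^2\ge1/k$. Since $k=o(n)$, $h_k\to0$ in probability. When $h_k$ is small, the conditional mean squared error given the design is at least

$$\varepsilon_0^2B_l^2+\tfrac3{16}\sum_iw_i^2,\qquad B_l=\sum_iw_if_l(T_i)-f_l(0).$$

The responses are conditionally independent and their indicators are bounded. So the conditional fourth moment of the error is at most $C$ times the square of this quantity. The Paley–Zygmund inequality now settles the indices $n$ with $k\le n^{2q/(2q+d)}$. For the other indices, it suffices to prove that

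$$\mathbb P\Big(\max_l|B_l|\ge c\,(k/n)^{q/d}\Big)\to1.\tag{19}$$

*Step 3: proof of (19).* Condition on $h=h_k$, which is of order $(k/n)^{1/d}$ with probability tending to one. The $k'=k-1$ inner points $u_i=T_i/h$ are i.i.d., with law $\nu$ proportional to $p(hu)\,du$ on the unit ball. Write

$$\|f\|_K^2=\int K(|u|)f(u)^2\,d\nu,\qquad\tilde\ell(u)=\ell(\psi(hu)),\qquad N(\ell)^2=\|\tilde\ell\|_K^2+\lambda\|b_\ell\|^2/k'.$$

There is $A'$ such that $\|b_\ell\|\le n^{A'}N(\ell)$. This is immediate under (4a). Under (4b), with $E$ replaced by $O_S$, it follows from (13) and the positivity of $M$, which give $N(\ell)\ge ch^S\|b_\ell\|$.

Let $\mathcal P$ be the space of polynomials of degree at most $m=\lfloor n^\varepsilon\rfloor$. On the unit ball, Markov's inequality gives $\|\nabla Q\|_\infty\le m^2\|Q\|_\infty$ for $Q\in\mathcal P$. So $|Q|\ge\|Q\|_\infty/2$ on some ball of radius $cm^{-2}$ on which $K\ge cm^{-2\kappa}$. Consequently

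$$\|Q\|_\infty\le R\,\|Q\|_K,\qquad R=Cm^{d+\kappa}\ge1.$$

Fix $\varepsilon>0$ so small that $R^4/k\to0$. The vector $\mathbf e(u)$ formed by an orthonormal basis of $\mathcal P$ satisfies $|\mathbf e(u)|\le R$. Computing second moments gives

$$\frac1{k'}\sum_iK_i\,\mathbf e(u_i)\otimes\mathbf e(u_i)=I+O_{\mathbb P}(R^2/\sqrt k),$$

$$\frac1{k'}\sum_iK_i\,\bar g(u_i)\,\mathbf e(u_i)=\int K\bar g\,\mathbf e\,d\nu+O_{\mathbb P}(R/\sqrt k).$$

For each fixed $l\ge1$, the derivatives of order $l$ of $\tilde\ell$ are bounded by $C_l\|b_\ell\|$ on $|u|\le2$. By Jackson's theorem, $\tilde\ell$ is within uniform distance $C_lm^{-l}\|b_\ell\|$ of $\mathcal P$ on the unit ball. For $l$ large, this distance is at most $N(\ell)/n$.

Combining these facts with (16), we obtain, with probability tending to one and uniformly in $\ell$,

$$\sum_iK_i\ell(X_i)^2+\lambda\|b_\ell\|^2\ge\tfrac12k'N(\ell)^2,\qquad|\ell(x)|\le3R\,N(\ell),$$

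$$\Big|\sum_iK_i\bar g(u_i)\ell(X_i)\Big|\le O_{\mathbb P}(R\sqrt k)\,N(\ell).$$

Take $\ell=\ell_0$ in (18). The first two inequalities give $N(\ell_0)\le6R/k'$. The third then gives $\sum_iw_i\bar g(u_i)=O_{\mathbb P}(R^2/\sqrt k)=o_{\mathbb P}(1)$. By (15) and (17),

$$\Big|\sum_{l=0}^sh^{2l}B_l\Big|=h^q\Big|\sum_iw_i\bar g(u_i)-\bar g(0)\Big|\ge ch^q$$

with probability tending to one. Since $h\le1$, (19) follows. □

**Proof of Corollary 1.** For each $m$, the Gram matrix of the vectors $\partial^\gamma P_E\psi(t)$, $1\le|\gamma|\le m$, is analytic in $t$. Its rank is therefore maximal on an open set of full measure. Let $r$ be the first $m$ for which this maximal rank is not full, with $r=\infty$ if there is none. Then $r(x,E)=r$ almost everywhere, and Theorem 1 shows that the order is at least $r^+$.

If $r=\infty$, no equation (9) can hold on an open set. If $r<\infty$, then near almost every point the $r$th Gram matrix has constant rank. Every relation at that point thus extends to a smooth relation on a neighborhood. Its symbol is nonzero, because the derivatives of lower order are independent. The form (9) is preserved by changes of coordinates, so Theorem 2 bounds the order by $2r-2j$. This bound equals $r^+$ when $j=\lfloor r/2\rfloor$. □

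## 4. Application to the forecasting of functional time series

We now drop stationarity, mixing and the design density. Let $\mathcal A\subset\mathbb R^d$ be compact, let $\psi:\mathbb R^d\to\mathcal F$ be $C^\infty$, and let $\beta>1$ and $D\ge1$. We assume that

$$\mathcal A\text{ can be covered by }C\rho^{-D}\text{ balls of radius }\rho,\text{ for all }\rho\le1,\tag{20}$$

$$\psi\text{ is injective on }\mathcal A,\text{ and }(\partial^\gamma\psi(t))_{1\le|\gamma|<\beta}\text{ is linearly independent for each }t\in\mathcal A.\tag{21}$$

We observe $X_i=\psi(T_i)$ and $Z_i=f(T_i)+\xi_i$, where $T_i\in\mathcal A$ and $f$ is locally Hölder of order $\beta$ on $\mathbb R^d$. For some filtration $(\mathcal G_i)$ and some $\omega\ge0$,

$$T_i\text{ is }\mathcal G_{i-1}\text{-measurable},\quad\xi_i\text{ is }\mathcal G_i\text{-measurable},\quad\mathbb E[\xi_i\mid\mathcal G_{i-1}]=0,\quad|\xi_i|\le\omega.\tag{22}$$

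The CDF corresponds to $Z_i=\mathbb 1_{\{Y_i\le y\}}$. For $k<i\le n$, the forecast $\widehat f_i$ is the estimate (1) at $x=X_i$, computed from $(X_l,Z_l)_{l<i}$, with $E=\mathcal F$ and bandwidth $H_i=\max(h_k,n^{-2})$.

**Theorem 3.** *Assume (2) and (20)–(22). Let $(\ln n)^3\le k\le n^{1-\eta}$ and $n^{-A}\le\lambda\le1$. With probability at least $1-n^{-2}$, all but $Cn/\ln n$ of the times $i\le n$ satisfy*

$$|\widehat f_i-f(T_i)|\le C(\ln n)^2\Big[\Big(\frac{k\ln n}{n}\Big)^{\beta/D}+\frac{\omega+\sqrt\lambda}{\sqrt k}\Big].$$

*If $\omega=0$, the conclusion is deterministic.*

Now let $(\Theta_s)$ be the flow of a complete $C^\infty$ vector field on $\mathbb R^d$. Suppose that we record $s\mapsto g(\Theta_sT_0)$ and cut the record into pieces of unit length. The resulting curves are $X_i=\psi_g(T_i)$, where

$$T_i=\Theta_iT_0,\qquad\psi_g(t)=\big(g(\Theta_st)\big)_{0\le s\le1}\in L^2[0,1].$$

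**Theorem 4.** *Let $\mathcal A$ be a compact invariant set that satisfies (20) and contains no equilibrium. For $g$ in a dense $G_\delta$ subset of $C^\infty(\mathbb R^d)$, the map $\psi_g$ satisfies (21) for every $\beta$.*

*Fix such a $g$, any $T_0\in\mathcal A$, any $\beta>1$ and a horizon $s_0\in(0,1]$. Take $Z_i=g(\Theta_{1+s_0}T_i)$, $k=\lceil(\ln n)^3\rceil$ and $\lambda=n^{-2\beta/D}$, with a kernel (2). Then, at all but $Cn/\ln n$ of the times $i\le n$,*

$$|\widehat f_i-Z_i|\le Cn^{-\beta/D}(\ln n)^{2+4\beta/D}.$$

**Remark 4.1.** The first assertion of Theorem 4 is a higher-order form of the delay embedding theorem of Takens [22]. We prove it by the polynomial perturbation method of Sauer, Yorke and Casdagli [20]. The determinant argument in the proof of Theorem 3 is classical in stochastic regression [16], and the exponential supermartingale is standard [10].

**Proof of Theorem 3.** We may take $n$ large. By (21) and compactness, $\psi$ is bi-Lipschitz on $\mathcal A$. Moreover, for each $t\in\mathcal A$ there is an affine function $\ell_t$, with slope of norm at most $C$, such that

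$$|f(t')-\ell_t(\psi(t'))|\le C\|\psi(t')-\psi(t)\|^\beta,\qquad t'\in\mathcal A.\tag{23}$$

Put $\rho=(k\ln n/n)^{1/D}$, which is at most a negative power of $n$. Taylor's formula of a sufficiently high fixed order provides, for each $z\in\psi(\mathcal A)$, a subspace $O(z)$ of bounded dimension such that

$$\operatorname{dist}\big((z'-z)/\sqrt\lambda,\ O(z)\big)\le n^{-2}\quad\text{if }z'\in\psi(\mathcal A)\text{ and }\|z'-z\|\le\rho.\tag{24}$$

*Step 1: radii.* Partition $\psi(\mathcal A)$ into at most $C\rho^{-D}$ sets of diameter at most $\rho$. Discard the first $k$ visits to each set, that is, at most $Cn/\ln n$ times. At the remaining times, $H_i\le\rho$.

*Step 2: leverages.* Put $K_{il}=K(\|X_l-X_i\|/H_i)$ and

$$Q_i(\ell)=\sum_{l<i}K_{il}\,\ell(X_l)^2+\lambda\|b_\ell\|^2,\qquad\Gamma_i=\sup_{\ell\ne0}\frac{\ell(X_i)^2}{Q_i(\ell)}.$$

For each dyadic $s\in[n^{-2}/2,\rho]$, partition $\psi(\mathcal A)$ by the images of a grid of cubes of side $cs$. For $c$ small, the cells have diameter at most $s/2$. Every ball of radius $2s$ centered in $\psi(\mathcal A)$ meets at most $C$ of them.

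Attach to time $i$ the cell containing $X_i$ at the scale $s$ with $s\le H_i<2s$. At least $k$ observations lie within distance $2s$ of that cell. By double counting, at most $Cn/k$ cells are used at each scale, and at most $Cn\ln n/k$ in all.

Fix such a cell, and let $z_0,z_1,\dots,z_N$ be the successive observations in it. Put

$$v_m=\big(1,(z_m-z_0)/\sqrt\lambda\big),\qquad A_m=I+\sum_{l=1}^mv_l\otimes v_l.$$

Suppose that time $i$ is attached to this cell and is its visit number $m\ge1$. The earlier visits have weights at least $K(1/2)$. So, with $\theta=(\ell(z_0),\sqrt\lambda\,b_\ell)$, we have $Q_i(\ell)\ge K(1/2)\langle\theta,A_{m-1}\theta\rangle$ and $\ell(X_i)=\langle\theta,v_m\rangle$. Thus $\Gamma_i\le C\langle v_m,A_{m-1}^{-1}v_m\rangle$. The rank-one determinant formula gives

$$\sum_{m=1}^N\ln\big(1+\langle v_m,A_{m-1}^{-1}v_m\rangle\big)=\ln\det A_N\le C\ln n.$$

To see the last inequality, split $v_m=v_m'+v_m''$ along $\mathbb R\oplus O(z_0)$ and its orthogonal complement. Then $v_m\otimes v_m\le2v_m'\otimes v_m'+2v_m''\otimes v_m''$. The first block has bounded dimension and norm at most $n^C$. The second contributes at most $2n^{-3}$, by (24).

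Hence $\Gamma_i>(\ln n)^3/k$ for at most $1+Ck/(\ln n)^2$ of the times attached to each cell. After discarding $Cn/\ln n$ further times, we have

$$\Gamma_i\le(\ln n)^3/k\le1.\tag{25}$$

In particular, the fitted value is unique at the retained times.

*Step 3: noise.* This step is needed only if $\omega>0$. Let $\mathcal H$ be the class of functions

$$z'\mapsto K(\|z'-z\|/H)\,\big(b_0+\langle b,z'-z\rangle\big)$$

on $\psi(\mathcal A)$, where $z\in\psi(\mathcal A)$, $n^{-2}\le H\le\rho$, $|b_0|\le1$ and $\|b\|\le\lambda^{-1/2}$. These functions are Lipschitz in $(z,H)$ with constant $n^C$. By (24), $b$ can be replaced by its projection on $O(z)$ at a cost $n^{-2}$. So $\mathcal H$ has a uniform $1/n$-net with at most $n^C$ elements.

For $\chi$ in the net and $u=\sqrt{\ln n}/\omega$, the process

$$\exp\Big(u\sum_{l<i}\xi_l\chi(X_l)-\tfrac12u^2\omega^2\sum_{l<i}\chi(X_l)^2\Big)$$

is a supermartingale, by (22) and Hoeffding's lemma. Apply the maximal inequality and a union bound over the net. With probability at least $1-n^{-2}$,

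$$\sum_{l<i}\xi_l\chi(X_l)\le C\omega\sqrt{\ln n}\quad\text{for all }i\le n\text{ and all }\chi\in\mathcal H\text{ with }\sum_{l<i}\chi(X_l)^2\le1.\tag{26}$$

*Step 4: conclusion.* At a retained time $i$, write $\ell^*=\ell_{T_i}$, and let $\ell$ be the minimizer minus $\ell^*$. We may assume $\ell\ne0$. With $R_l=f(T_l)-\ell^*(X_l)$, the normal equations give

$$Q_i(\ell)=\sum_{l<i}K_{il}(\xi_l+R_l)\,\ell(X_l)-\lambda\langle b_{\ell^*},b_\ell\rangle.$$

By (25), the function $K(\|\cdot-X_i\|/H_i)\,\ell/\sqrt{Q_i(\ell)}$ belongs to $\mathcal H$ and satisfies the constraint in (26).

Either fewer than $k$ weights are positive, or $H_i=n^{-2}$. So (23) gives $\sum_lK_{il}R_l^2\le C(k\rho^{2\beta}+n^{1-4\beta})\le Ck\rho^{2\beta}$. By the Cauchy–Schwarz inequality,

$$\sqrt{Q_i(\ell)}\le C\big(\omega\sqrt{\ln n}+\sqrt k\,\rho^\beta+\sqrt\lambda\big).$$

Finally, $|\widehat f_i-f(T_i)|=|\ell(X_i)|\le\sqrt{\Gamma_iQ_i(\ell)}$, and (25) completes the proof. □

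**Proof of Theorem 4.** Fix $m\ge1$, and let $\mathcal U_m$ be the set of $g$ for which $\psi_g$ satisfies (21) with $\beta=m+1$. This condition amounts to a lower Lipschitz bound on $\mathcal A$ together with a positive lower bound for a Gram determinant on $\mathcal A$. Hence $\mathcal U_m$ is open.

To prove density, let $N=\binom{d+m}{d}-1$ and $J>2d+N$. Let $\mathcal P$ be the space of polynomials of a fixed degree, so large that Taylor polynomials of order $m$ can be prescribed at any $2J$ distinct points. We show that $g+P\in\mathcal U_m$ for Lebesgue-almost every $P\in\mathcal P$.

A point of $\mathcal A$ is not an equilibrium. It therefore has a neighborhood $V$ and times $s_1,\dots,s_J\in[0,1]$ such that the points $\Theta_{s_l}t$ are distinct for every $t\in V$. Consider the map

$$(P,t,\zeta)\longmapsto\Big(\sum_{1\le|\gamma|\le m}\zeta_\gamma\,\partial^\gamma\big[(g+P)\circ\Theta_{s_l}\big](t)\Big)_{l\le J}$$

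on $\mathcal P\times V\times(\mathbb R^N\setminus\{0\})$. Its derivative in $P$ is onto, because the $\Theta_{s_l}$ are diffeomorphisms. Its zero set is thus a manifold of dimension $\dim\mathcal P+d+N-J<\dim\mathcal P$, whose projection on $\mathcal P$ is null. A relation in $L^2[0,1]$ between the derivatives of $\psi_{g+P}$ holds at every time, by continuity. So, for almost every $P$, there is no such relation at any point of $V$. Finitely many sets $V$ cover $\mathcal A$.

Next let $t\ne t'$ be points of $\mathcal A$. Choose $J$ small times such that the $2J$ points $\Theta_{s_l}t,\Theta_{s_l}t'$ are distinct. They remain distinct on a neighborhood of $(t,t')$. There, the map

$$(P,t,t')\longmapsto\big((g+P)(\Theta_{s_l}t)-(g+P)(\Theta_{s_l}t')\big)_{l\le J}$$

is again a submersion. As $J>2d$, its zero set has a null projection on $\mathcal P$. Countably many such neighborhoods cover all pairs, so $\psi_{g+P}$ is injective on $\mathcal A$ for almost every $P$.

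Thus each $\mathcal U_m$ is open and dense, and Baire's theorem gives the first assertion. The second follows from Theorem 3 with $f=g\circ\Theta_{1+s_0}$ and $\omega=0$. □
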